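\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,mathtools,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\di}{\mathrm{d}}
\newcommand{\Di}{\,\mathrm{d}}
\newcommand{\distTo}{\xrightarrow{\;\mathrm{d}\;}}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{A Short Proof of the Limit Theorem for the Minimal Contrast
  Estimator of the Linear Fractional Stable Motion}
\author{Claude}
\date{Autonomous unpublished manuscript}
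\maketitle

\begin{abstract}
  \noindent Ljungdahl and Podolskij showed that their minimal contrast
  estimator for the linear fractional stable motion is strongly
  consistent, and that its limit law is normal or stable according to
  the values of the parameters. We give a short proof of this theorem,
  including the limit theory for partial sums on which it rests. An
  elementary expansion reduces the estimator to four real-valued
  averages, so no convergence in a function space is needed. Both
  regimes are then treated with one covariance inequality, which is
  the Cauchy--Schwarz inequality applied to each term of the Poisson
  chaos expansion. We also correct a misplaced factor in the limit and
  the description of the joint law in the stable regime.

  \bigskip

  \noindent\textit{Keywords:} linear fractional stable motion, minimal
  contrast estimation, Poisson chaos, Gebelein's inequality, stable
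  limits.

  \bigskip

  \noindent\textit{AMS 2020 subject classifications:} Primary 60G22,
  62F12; secondary 60F05, 60G52, 60H07.
\end{abstract}

\section{Introduction}

Self-similar processes with stationary increments are standard models
for data that look alike on all time scales. When the data are also
heavy tailed, the usual substitute for fractional Brownian motion is
the \textit{linear fractional stable motion} (lfsm)
\begin{equation}\label{eq:lfsm}
  X_t=\int_{\bbR}\bigl\{(t-s)_+^{H-1/\alpha}-(-s)_+^{H-1/\alpha}\bigr\}\Di L_s .
\end{equation}
Here $H\in(0,1)$, $\alpha\in(0,2)$, $x_+^a=x^a\1_{\{x>0\}}$, and $L$ is
a two-sided L\'evy process with
$\E[\exp(\mathrm{i}uL_1)]=\exp(-|\sigma u|^\alpha)$ for some
$\sigma>0$. The basic facts on stable laws and integrals that we use
can be found in \cite{ST}.

Central limit theorems for functions of heavy-tailed moving averages
were obtained in \cite{Hsing,PT,PTA} by approximation with
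$m$-dependent sequences; see \cite{SS} for recent results on power
functions. Under long memory even bounded functions can have stable
limits. Surgailis \cite{Sur02,Sur04} proved this in discrete time by
projecting onto functions of a single innovation. His method was
carried over to L\'evy driven moving averages in \cite{BLP,BHP}, for
kernels corresponding to $H>1/\alpha$, and to the general lfsm in
\cite{MOP}. Analysis on Poisson space has been used for normal limits
in \cite{BPT,ALT,KW}.

On the statistical side, Mazur, Otryakhin and Podolskij \cite{MOP}
estimated $\xi=(\sigma,\alpha,H)$ from two values of the empirical
characteristic function and a ratio of power variations, allowing
negative powers as in \cite{DI}. Ljungdahl and Podolskij \cite{LP}
replaced the two values by a weighted $\cL^2$-distance. Their main
result, \cite[Theorem~3.1]{LP}, gives strong consistency, a normal
limit and a stable limit. Its proof starts from the multivariate limit
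theorem of \cite{MOP} and from estimates in \cite{PTA,BLP,BHP}. It
then uses an implicit function theorem in Banach spaces, a criterion
for the convergence of integral functionals, and moment bounds that
are uniform in the argument of the characteristic function. The later
paper \cite{LP2}, which concerns normal limits, also uses the implicit
function theorem together with an imported central limit theorem.

The purpose of this paper is to prove \cite[Theorem~3.1]{LP} without
any of these ingredients. Apart from basic probability we use only the
Poisson chaos expansion and the central limit theorem for
$m$-dependent sequences. The proof has three steps.
\begin{enumerate}[label=(\arabic*)]
\item The L\'evy measure of $L$ is homogeneous. By the Cauchy--Schwarz
  inequality, the $m$th chaos components of arbitrary square
  integrable functions of two stable integrals therefore have
  correlation at most $\rho^m$, where $\rho$ is the overlap of the two
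  kernels. If the overlaps are summable, the normal limit follows.
\item In the stable regime the same bound shows that only the first
  chaos matters. This is an explicit Poisson integral. After a change
  of scale its integrand is a Riemann sum, and dominated convergence
  gives the limit.
\item To first order the estimator depends on the empirical
  characteristic function only through two linear functionals, and
  these are ordinary sample averages. Consistency alone controls the
  remainder.
\end{enumerate}
Steps (1) and (2) follow the Gaussian pattern of Gebelein's inequality
\cite{Geb}, the Breuer--Major theorem \cite{BM} and Taqqu's reduction
principle \cite{Taq}. Covariance bounds in terms of the overlap are
due to Pipiras, Taqqu and Abry \cite{PTA}. Chang and Chen \cite{CC}
have computed the maximal correlation of a bivariate stable vector
exactly, so we claim no novelty for the resulting bound $\rho$ on the
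full correlation. What shortens the stable case is the bound $\rho^2$
for the part beyond the first chaos. The first chaos itself is a
continuous-time form of Surgailis' projection. Step (3) is the
classical linearisation of an estimating equation; see \cite{Hea} for
the present contrast with independent data.

Section~\ref{sec:notation} fixes the notation and states the limit
theorem for partial sums. Section~\ref{sec:results} states the theorem
on the estimator and explains two corrections to its formulation in
\cite{LP}. Section~\ref{sec:proofs} contains the proofs. References to
statements in \cite{LP,MOP} are to the arXiv versions listed in the
bibliography.

\section{Notation and weak limit results}\label{sec:notation}

Fix $k\in\bbN$ and put
\begin{equation*}
  \gamma=H-1/\alpha,\qquad \beta=1+\alpha(k-H),\qquad q=\alpha/\beta,
  \qquad c=\gamma(\gamma-1)\cdots(\gamma-k+1).
\end{equation*}
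Then $\beta>1$, $q<2$ and $k-\gamma=1/q$. The conditions
$k>H+1/\alpha$ and $k<H+1/\alpha$ are equivalent to $\beta>2$ and
$\beta<2$, respectively. For $r\in\{1,2\}$ and $i\in\bbZ$ the $k$th
order increment of $X$ with step $r$ is
\begin{equation*}
  Y_i^r=\sum_{j=0}^k(-1)^j\binom kj X_{i-rj}=\int_{\bbR}h_r(i-s)\Di L_s,
  \qquad
  h_r(x)=\sum_{j=0}^k(-1)^j\binom kj(x-rj)_+^{\gamma}.
\end{equation*}
It is symmetric $\alpha$-stable with scale
$\sigma\|h_r\|_\alpha=r^H\sigma\|h_1\|_\alpha$, where
$\|h\|_\alpha^\alpha=\int|h(x)|^\alpha\Di x$. Writing each difference
as the integral of a derivative gives
\begin{equation}\label{eq:h-int}
  h_r(x)=c\int_{[0,r]^k}(x-u_1-\dots-u_k)^{\gamma-k}\Di u,\qquad x>rk.
\end{equation}
Hence, with $K=2k+1$ and a constant $C$,
\begin{equation}\label{eq:h-tail}
  |h_r(x)|\le Cx^{-1/q}\quad\text{for } x\ge K,
  \qquad\qquad \lim_{x\to\infty}x^{1/q}h_r(x)=r^kc .
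\end{equation}

The jump times and jump sizes $(s,x)$ of $L$ form a Poisson process
$\eta$ with intensity $\lambda(\di s,\di x)=\di s\,\nu(\di x)$, where
$\nu(\di x)$ is a multiple of $|x|^{-1-\alpha}\Di x$. For Borel
functions $u\ge0$ with $u(0)=0$ we have
\begin{equation}\label{eq:scaling}
  \int u(ax)\,\nu(\di x)=|a|^\alpha\int u(x)\,\nu(\di x),\qquad a\in\bbR .
\end{equation}
In particular, the map $(s,x)\mapsto(ns,n^{1/\alpha}x)$ preserves
$\lambda$. The compensated integral $I(u)=\int u\Di(\eta-\lambda)$ is
defined, centred and linear on the space of functions $u(s,x)$ with
$J(u)\coloneqq\int(|u|\wedge u^2)\Di\lambda<\infty$. Treating
$\{|u|>1\}$ in $\cL^1$ and $\{|u|\le1\}$ in $\cL^2$ shows that
\begin{equation}\label{eq:I-bound}
  \E[|I(u)|]\le 2J(u)+J(u)^{1/2}.
\end{equation}
When $\beta<2$ we have $q<\alpha<2q$, so we may define
\begin{equation*}
  S_n=n^{-1/\beta}I\bigl(|x|^q\1_{(0,n)}(s)\bigr),\qquad S=S_1 .
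\end{equation*}
By the invariance of $\lambda$, every $S_n$ has the law of $S$. The
L\'evy measure of $S$ is the image of $\nu$ under $x\mapsto|x|^q$, so
$S$ is a centred, totally right skewed $\beta$-stable variable.

For a Borel function $f$ with $\E[f(Y_0^r)^2]<\infty$ we consider
\begin{equation*}
  Z_n(f,r)=\sum_{i=1}^n\bigl(f(Y_i^r)-\E[f(Y_0^r)]\bigr).
\end{equation*}
We call $f$ \textit{regular} if it is even and $f=f^\flat+f^\sharp$,
where $f^\flat\in\cL^1(\bbR)$, and $f^\sharp$ has a bounded second
derivative and satisfies $|f^\sharp(x)|\le C(1+|x|^{\alpha/2})$. For
regular $f$ and $\beta<2$ we set
\begin{equation}\label{eq:kappa}
  \Phi_{f,r}(y)=\E[f(Y_0^r+y)]-\E[f(Y_0^r)],\qquad
  \kappa(f,r)=\int_0^\infty\Phi_{f,r}(r^kc\,t^{-1/q})\Di t .
\end{equation}
The convergence of this integral is shown in
Section~\ref{sec:stable}.

\begin{theorem}\label{thm:sums}
  Consider pairs $(f,r)$ with $r\in\{1,2\}$ and
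  $\E[f(Y_0^r)^2]<\infty$.
  \begin{enumerate}[label=\textup{(\roman*)}]
  \item If $k>H+1/\alpha$, then $n^{-1/2}Z_n(f,r)\distTo G(f,r)$,
    jointly for any finite number of pairs. Here $G$ is a centred
    Gaussian family with
    \begin{equation}\label{eq:G-cov}
      \cov\bigl(G(f,r),G(\tilde f,\tilde r)\bigr)
      =\sum_{l\in\bbZ}\cov\bigl(f(Y_0^r),\tilde f(Y_l^{\tilde r})\bigr).
    \end{equation}
    The series converges absolutely, and
    $\var(G(f,r))\le C\var(f(Y_0^r))$ with $C$ independent of $f$.
  \item If $k<H+1/\alpha$ and $f$ is regular, then
    \begin{equation*}
      \E\bigl[|n^{-1/\beta}Z_n(f,r)-\kappa(f,r)S_n|\bigr]\to0 .
    \end{equation*}
    Consequently $n^{-1/\beta}Z_n(f,r)\distTo\kappa(f,r)S$, jointly
    for any finite number of such pairs.
  \end{enumerate}
\end{theorem}

\noindent The functions $\cos(t\,\cdot)$ are regular. So is
$f_p(x)=|x|^p\1_{\{x\ne0\}}$ for
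\begin{equation}\label{eq:p}
  p\in(-1/2,\alpha/2)\setminus\{0\},
\end{equation}
as one sees by splitting it with a smooth cut-off near $0$. For these
$p$ we also have $\E[f_p(Y_0^r)^2]<\infty$.

In case (i) we write $W_t=G(\cos(t\,\cdot),1)$. By \eqref{eq:G-cov}
the family $G$ is linear in $f$, so
\begin{equation*}
  \E[(W_t-W_s)^2]\le C\,\E[1\wedge|(t-s)Y_0^1|^2]\le C|t-s|^\alpha .
\end{equation*}
We may therefore take the Gaussian process $W$ to be continuous. In
case (ii) we write, as in \cite{LP},
\begin{equation}\label{eq:kappa2}
  \kappa_2(t)=\kappa(\cos(t\,\cdot),1)
  =-|ct|^q\,\E[\cos(tY_0^1)]\int_0^\infty\bigl(1-\cos(u^{-1/q})\bigr)\Di u .
\end{equation}

\section{Main results}\label{sec:results}

We now recall the estimator of \cite{LP}. Write
$\theta=(\sigma,\alpha)$ and $\xi=(\theta,H)$, and let
$\xi_0=(\theta_0,H_0)$ be the true parameter. The random variables of
Section~\ref{sec:notation} and the quantities $\beta,q,c,\kappa$ are
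taken at $\xi_0$. Put
\begin{equation*}
  \varphi_\xi(t)=\exp\bigl(-(\sigma\|h_1\|_\alpha t)^\alpha\bigr),\qquad
  \varphi_n(t)=\frac1n\sum_{i=k}^n\cos(tY_i^1),\qquad
  \psi_n(r)=\frac1n\sum_{i=rk}^nf_p(Y_i^r),
\end{equation*}
where $h_1$ in the first formula depends on $\xi$. The estimator of
$H_0$ is
\begin{equation*}
  H_n=\frac1p\log_2\frac{\psi_n(2)}{\psi_n(1)} .
\end{equation*}
Let $\mu_r=\E[f_p(Y_0^r)]=r^{pH_0}\mu_1$. In the two regimes we
define, respectively,
\begin{equation}\label{eq:M}
  M_1=\frac1{p\log2}\Bigl(\frac{G(f_p,2)}{\mu_2}-\frac{G(f_p,1)}{\mu_1}\Bigr),
  \qquad
  M_2=\frac1{p\log2}\Bigl(\frac{\kappa(f_p,2)}{\mu_2}-\frac{\kappa(f_p,1)}{\mu_1}\Bigr)S .
\end{equation}
By Theorem~\ref{thm:sums} and the delta method, $(M_1,W)$ and
$(M_2,\kappa_2S)$ are the finite dimensional limits of
$(H_n-H_0,\varphi_n-\varphi_{\xi_0})$ at the rates $\sqrt n$ and
$n^{1-1/\beta}$. This is how they are introduced in \cite{LP}.

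Let $w\in\cL^1(\bbR_+)$ be positive. We write
$\langle u,\tilde u\rangle=\int_0^\infty u(t)\tilde u(t)w(t)\Di t$,
componentwise for vectors, and $\|\cdot\|_w$ for the associated norm.
Let $\Theta_0\subseteq(0,\infty)\times(0,2)$ be any open set
containing $\theta_0$, and define the contrast
\begin{equation*}
  F(\varphi,\xi)=\|\varphi-\varphi_\xi\|_w^2 .
\end{equation*}
The estimator is $\xi_n=(\theta_n,H_n)$, where $\theta_n$ is a
measurable choice of minimiser of
$\theta\mapsto F(\varphi_n,(\theta,H_n))$ over $\Theta_0$. If
$H_n\notin(0,1)$ or no minimiser exists, $\theta_n$ is arbitrary.
Finally, set
\begin{equation*}
  v=\nabla_\theta\varphi_{\xi_0},\qquad
  A=\nabla_\theta^2F(\varphi_{\xi_0},\xi_0),\qquad
  b=\partial_H\nabla_\theta F(\varphi_{\xi_0},\xi_0).
\end{equation*}
We check in Section~\ref{sec:smooth} that these derivatives exist and
that $A$ is invertible.

\begin{theorem}[{cf.\ \cite[Theorem~3.1]{LP}}]\label{thm:main}
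  Let $\xi_0\in(0,\infty)\times(0,2)\times(0,1)$ and $k\in\bbN$, and
  let $p$ satisfy \eqref{eq:p}.
  \begin{enumerate}[label=\textup{(\roman*)}]
  \item Almost surely a minimiser exists for all large $n$, and
    $\xi_n\to\xi_0$.
  \item If $k>H_0+1/\alpha_0$, then
    \begin{equation*}
      \sqrt n\,(\xi_n-\xi_0)\distTo
      \Bigl(A^{-1}\bigl(2\langle W,v\rangle-bM_1\bigr),\;M_1\Bigr).
    \end{equation*}
  \item If $k<H_0+1/\alpha_0$, then
    \begin{equation*}
      n^{1-1/\beta}(\xi_n-\xi_0)\distTo
      \Bigl(A^{-1}\bigl(2\langle\kappa_2,v\rangle S-bM_2\bigr),\;M_2\Bigr).
    \end{equation*}
  \end{enumerate}
\end{theorem}

\noindent The further assumptions made in \cite{LP}, that $w$ is
continuous, that $p<1/2$ and that $\Theta_0$ is bounded away from the
origin, are not needed. The description of the limits differs from the
one printed there in two respects, and both changes are necessary.

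First, \cite{LP} prints the $\theta$-component in (ii) as
$-2A^{-1}(\langle W,v\rangle+bM_1)$, and similarly in (iii). The
factor $-2$ is misplaced: the derivatives computed in
\cite[Section~5.4]{LP} give $-A^{-1}(-2\langle W,v\rangle+bM_1)$,
which is our formula. We verify at the end of
Section~\ref{sec:linear} that the printed version of (iii) has a
different law.

Second, \cite[Theorem~2.1(ii)]{LP}, following
\cite[Theorem~2.2]{MOP}, asserts that the stable limit of the power
variations is independent of $S$. It also omits the factor $r^k$ in
\eqref{eq:kappa}. Theorem~\ref{thm:sums}(ii) shows that all the limits
are multiples of the same variable. Since
$\Phi_{f_p,2}(y)=2^{pH_0}\Phi_{f_p,1}(2^{-H_0}y)$ and
$(k-H_0)q=1-1/\beta$, we have explicitly
\begin{equation*}
  M_2=\frac{(2^{1-1/\beta}-1)\,\kappa(f_p,1)}{\mu_1\,p\log2}\,S .
\end{equation*}
The variable $Y_0^1$ is a scale mixture of centred normal variables,
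so $\p(|Y_0^1+y|\le a)<\p(|Y_0^1|\le a)$ for $y\ne0$ and $a>0$. Thus
$\Phi_{f_p,1}(y)$ has the sign of $p$, and $M_2$ is a strictly
positive multiple of $S$ unless $c=0$. The case $c=0$ occurs only for
$H_0=1/\alpha_0$, and then the limit in (iii) is zero.

\section{Proofs}\label{sec:proofs}

The letter $C$ stands for constants whose value is unimportant; they
never depend on the indices $i,l,m,n$. In
Sections~\ref{sec:cov}--\ref{sec:stable} the parameter is fixed and we
omit the subscript $0$.

\subsection{A covariance inequality}\label{sec:cov}

We use the chaos expansion in the following form
\cite[Theorems~1.1 and~1.3, Eq.~(3.5)]{LaPe}, which is valid for any
Poisson process $\eta$ with $\sigma$-finite intensity $\lambda$. For a
square integrable functional $U=U(\eta)$ put
\begin{equation*}
  T_mU(z_1,\dots,z_m)=\E\Bigl[\sum_{D\subseteq\{1,\dots,m\}}(-1)^{m-|D|}\,
  U\Bigl(\eta+\sum_{j\in D}\delta_{z_j}\Bigr)\Bigr].
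\end{equation*}
Then $T_mU\in\cL^2(\lambda^m)$ and
$U=\E[U]+\sum_{m\ge1}I_m(T_mU)/m!$ in $\cL^2(\p)$. The multiple
integrals $I_m$ are centred and orthogonal for different $m$, they
satisfy $\E[I_m(u)I_m(\tilde u)]=m!\int u\tilde u\Di\lambda^m$ for
symmetric $u$ and $\tilde u$, and $I_1=I$. We denote the part beyond
the first chaos by
\begin{equation*}
  R(U)=U-\E[U]-I(T_1U).
\end{equation*}

For $g\in\cL^\alpha(\bbR)$ the integral $L(g)=\int g\Di L$ is the
almost sure limit, as $j\to\infty$, of the finite sums
$\int_{\{|s|\le j,\,|x|>1/j\}}xg(s)\,\eta(\di s,\di x)$. No
compensator appears because $\nu$ is symmetric. Adding a point $(s,x)$
to $\eta$ thus adds $xg(s)$ to $L(g)$. For square integrable
$U=f(L(g))$ it follows that, $\lambda^m$-almost everywhere,
\begin{equation}\label{eq:Tm}
  T_mU\bigl((s_1,x_1),\dots,(s_m,x_m)\bigr)
  =\Psi_m\bigl(x_1g(s_1),\dots,x_mg(s_m)\bigr),
\end{equation}
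where
$\Psi_m(y)=\E[\sum_D(-1)^{m-|D|}f(L(g)+\sum_{j\in D}y_j)]$, taken as
$0$ if the expectation does not exist. Note that $\Psi_m(y)=0$
whenever some $y_j=0$.

\begin{lemma}\label{lem:cov}
  Let $g,\tilde g\in\cL^\alpha(\bbR)$ be non-zero, let $U=f(L(g))$ and
  $V=\tilde f(L(\tilde g))$ be square integrable, and put
  \begin{equation*}
    \rho=\bigl(\|g\|_\alpha\|\tilde g\|_\alpha\bigr)^{-\alpha/2}
    \int_{\bbR}|g(s)\tilde g(s)|^{\alpha/2}\Di s\in[0,1].
  \end{equation*}
  Then
  \begin{equation*}
    |\cov(U,V)|\le\rho\sqrt{\var(U)\var(V)},\qquad
    |\cov(R(U),R(V))|\le\rho^2\sqrt{\var(U)\var(V)} .
  \end{equation*}
\end{lemma}

\begin{proof}
  After rescaling the arguments of $f$ and $\tilde f$ we may assume
  that $\|g\|_\alpha=\|\tilde g\|_\alpha=1$. Fix
  $s=(s_1,\dots,s_m)$. Applying \eqref{eq:scaling} in each coordinate
  of \eqref{eq:Tm} gives
  \begin{equation*}
    \int T_mU(s,x)^2\,\nu^m(\di x)
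    =\prod_{j=1}^m|g(s_j)|^\alpha\int\Psi_m^2\Di\nu^m .
  \end{equation*}
  Integration over $s$ shows that $\int\Psi_m^2\Di\nu^m=\|T_mU\|^2$,
  with the norm taken in $\cL^2(\lambda^m)$. The same holds for $V$.
  We apply the Cauchy--Schwarz inequality in $x$ only, and then
  integrate over $s$:
  \begin{equation*}
    \int|T_mU\,T_mV|\Di\lambda^m
    \le\|T_mU\|\,\|T_mV\|\int_{\bbR^m}\prod_{j=1}^m|g(s_j)\tilde g(s_j)|^{\alpha/2}\Di s
    =\rho^m\|T_mU\|\,\|T_mV\| .
  \end{equation*}
  Divide by $m!$ and sum over $m\ge1$, respectively $m\ge2$. Since
  $\sum_{m\ge1}\|T_mU\|^2/m!=\var(U)$, both claims follow from the
  Cauchy--Schwarz inequality for series.
\end{proof}

To apply the lemma to the increments, let $\bar h=|h_1|\vee|h_2|$ and
\begin{equation*}
  \rho_l=\int_{\bbR}\bigl(\bar h(x)\bar h(x+l)\bigr)^{\alpha/2}\Di x,\qquad l\in\bbZ .
\end{equation*}
Then $\rho_{-l}=\rho_l\le\|\bar h\|_\alpha^\alpha$. For $l\ge K$ we
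split the integral at $K$ and use \eqref{eq:h-tail}:
\begin{equation}\label{eq:rho}
  \rho_l\le Cl^{-\beta/2}+C\int_K^\infty x^{-\beta/2}(x+l)^{-\beta/2}\Di x
  \le\begin{cases}Cl^{-\beta/2},&\beta>2,\\ Cl^{1-\beta},&1<\beta<2.\end{cases}
\end{equation}
In the first case we used $x+l\ge l$, and in the second the
substitution $x=ly$.

\subsection{Proof of Theorem~\ref{thm:sums}(i)}\label{sec:normal}

Here $\sum_l\rho_l<\infty$ by \eqref{eq:rho}. Lemma~\ref{lem:cov}
gives the absolute convergence of \eqref{eq:G-cov} and the variance
bound. By stationarity, the covariances of the variables
$n^{-1/2}Z_n(f,r)$ converge to \eqref{eq:G-cov}.

Fix $(f,r)$ and put $U_i=f(Y_i^r)$. For $m\in\bbN$ let $U_{i,m}$ be
the conditional expectation of $U_i$ given the increments of $L$ on
$[i-m,i]$. By independence of increments, $U_{i,m}$ is a function of
$\int_{i-m}^ih_r(i-s)\Di L_s$. The kernel $h_r\1_{[0,m]}$ is dominated
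by $\bar h$, and
$\|h_r\1_{[0,m]}\|_\alpha\ge\|h_r\1_{[0,1]}\|_\alpha>0$. Also
$\var(U_{i,m})\le\var(U_i)$. Expanding the covariance into four terms
and applying Lemma~\ref{lem:cov} to each, we obtain
\begin{equation*}
  |\cov(U_0-U_{0,m},U_l-U_{l,m})|\le C\rho_l .
\end{equation*}
For fixed $l$ the left-hand side tends to $0$ as $m\to\infty$, since
$U_{i,m}\to U_i$ in $\cL^2(\p)$ by martingale convergence. Dominated
convergence now yields
\begin{equation}\label{eq:approx}
  \sup_n\var\Bigl(n^{-1/2}\sum_{i=1}^n(U_i-U_{i,m})\Bigr)
  \le\sum_{l\in\bbZ}|\cov(U_0-U_{0,m},U_l-U_{l,m})|
  \xrightarrow[m\to\infty]{}0 .
\end{equation}

Let $\zeta_n$ be a fixed finite linear combination of the variables
$n^{-1/2}Z_n(f,r)$, and let $\zeta_{n,m}$ be the same combination with
every $U_i$ replaced by $U_{i,m}$. Then $\zeta_{n,m}$ is $n^{-1/2}$
times the $n$th partial sum of a centred, strictly stationary,
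$m$-dependent sequence with finite variance. Such sums converge in law
to $\mathcal N(0,s_m^2)$, where $s_m^2=\lim_n\var(\zeta_{n,m})$; see
\cite[Theorem~6.4.2]{BD}. By \eqref{eq:approx} we have
$\sup_n\E[(\zeta_n-\zeta_{n,m})^2]\to0$. Hence
$s_m^2\to s^2\coloneqq\lim_n\var(\zeta_n)$, and a comparison of
characteristic functions gives $\zeta_n\distTo\mathcal N(0,s^2)$. The
Cram\'er--Wold device completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:sums}(ii)}\label{sec:stable}

Now $1<\beta<2$. We write $h=h_r$, $U_i=f(Y_i^r)$, $\Phi=\Phi_{f,r}$
and $\kappa=\kappa(f,r)$.

\paragraph{The function $\Phi$.}
By Fourier inversion the density $\pi$ of $Y_0^r$ and its first two
derivatives are bounded. The same is then true of
$y\mapsto\E[f^\flat(Y_0^r+y)]=\int f^\flat(z)\pi(z-y)\Di z$. The
function $y\mapsto\E[f^\sharp(Y_0^r+y)]$ is continuous and at most
$C(1+|y|^{\alpha/2})$ in modulus, and its second differences with step
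$y$ are bounded by $Cy^2$. Since $\Phi$ is even and $\Phi(0)=0$, we
have $2\Phi(y)=\Phi(y)-2\Phi(0)+\Phi(-y)$. Thus $\Phi$ is continuous
and $|\Phi(y)|\le C(y^2\wedge|y|^{\alpha/2})$. Equivalently,
\begin{equation}\label{eq:B}
  |\Phi(y)|\le CB(|y|^{-q}),\qquad\text{where } B(t)=t^{-2/q}\wedge t^{-\beta/2}.
\end{equation}
As $\beta/2<1<2/q$, the function $B$ is decreasing and integrable on
$(0,\infty)$, and $B(t)\le1/t$. In particular $\kappa$ is well
defined.

\paragraph{Reduction to the first chaos.}
By \eqref{eq:Tm} we have $T_1U_i(s,x)=\Phi(xh(i-s))$. Therefore
\begin{equation}\label{eq:decomp}
  Z_n(f,r)=\sum_{i=1}^nR(U_i)
  +\sum_{i=1}^nI\bigl(\Phi(xh(i-s))\1_{\{0<i-s\le K\}}\bigr)+n^{1/\beta}I(u_n),
\end{equation}
where
\begin{equation*}
  u_n(s,x)=n^{-1/\beta}\sum_{i=1}^n\Phi(xh(i-s))\1_{\{i-s>K\}} .
\end{equation*}
By Lemma~\ref{lem:cov} and \eqref{eq:rho}, the first sum in
\eqref{eq:decomp} has variance at most
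\begin{equation*}
  Cn\sum_{l=1}^nl^{2-2\beta}\le C(n+n^{4-2\beta})\log(n+1)=o(n^{2/\beta}),
\end{equation*}
because $\beta<2$ and $\beta+1/\beta>2$. The terms of the second sum
are stationary, square integrable and $K$-dependent, so its variance
is $O(n)=o(n^{2/\beta})$. Both sums are centred. It remains to show
that $I(u_n)-\kappa S_n\to0$ in $\cL^1(\p)$. By \eqref{eq:I-bound} and
the invariance of $\lambda$, this will follow from
\begin{equation}\label{eq:J}
  J\bigl(\tilde u_n-\kappa|x|^q\1_{(0,1)}(s)\bigr)\to0,
  \qquad\text{where }\tilde u_n(s,x)=u_n(ns,n^{1/\alpha}x).
\end{equation}

\paragraph{The Riemann sum.}
Fix $s$ and $x\ne0$, and put $\delta=n^{-1/\beta}$ and
$t_i=\delta(i-ns)$. Note that $\delta\to0$, $n\delta\to\infty$ and
$n^{1/\alpha}=\delta^{-1/q}$. We have
\begin{equation*}
  \tilde u_n(s,x)=\delta\sum_{1\le i\le n,\ t_i>K\delta}
  \Phi\bigl(x\delta^{-1/q}h(t_i/\delta)\bigr)=\int_0^\infty\phi_n(t)\Di t,
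\end{equation*}
where the step function $\phi_n$ equals the $i$th summand on
$(t_i-\delta,t_i]\subseteq(0,\infty)$ and vanishes off these
intervals. By \eqref{eq:h-tail} and \eqref{eq:B} the $i$th summand is
at most $CB(t_i/|x|^q)$ in modulus, with $C$ independent of $(s,x)$.
Since $B$ is decreasing,
\begin{equation}\label{eq:phi-dom}
  |\phi_n(t)|\le CB(t/|x|^q),\qquad t>0 .
\end{equation}
If $0<s<1$, the intervals cover $(K\delta,n\delta(1-s)]$, and
\eqref{eq:h-tail} gives $\phi_n(t)\to\Phi(xr^kc\,t^{-1/q})$ for every
$t>0$. As $\Phi$ is even, the integral of this limit is $\kappa|x|^q$.
If $s<0$, the intervals lie to the right of $n\delta|s|$, so
$\phi_n(t)\to0$. If $s\ge1$, the sum is empty. By \eqref{eq:phi-dom}
and dominated convergence,
\begin{equation*}
  \tilde u_n(s,x)\to\kappa|x|^q\1_{(0,1)}(s)\qquad\text{for all } s\neq0 .
\end{equation*}

Integrating \eqref{eq:phi-dom} also shows that
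$|\tilde u_n(s,x)|\le C|x|^q$. For $s<0$ the bound $B(t)\le1/t$ shows
that each of the at most $n$ summands is bounded by
$C|x|^q/(n\delta|s|)$, whence $|\tilde u_n(s,x)|\le C|x|^q/|s|$.
Altogether,
\begin{equation*}
  \bigl|\tilde u_n(s,x)-\kappa|x|^q\1_{(0,1)}(s)\bigr|
  \le\bar u(s,x)\coloneqq\frac{C|x|^q}{1+|s|} .
\end{equation*}
By \eqref{eq:scaling}, and since $\beta>1$ and $q<\alpha<2q$,
\begin{equation*}
  J(\bar u)=C\int_{\bbR}(1+|s|)^{-\beta}\Di s
  \int\bigl(|x|^q\wedge|x|^{2q}\bigr)\,\nu(\di x)<\infty .
\end{equation*}
A second application of dominated convergence proves \eqref{eq:J}.
\qed

\subsection{Smoothness in the parameter}\label{sec:smooth}

The statement of Theorem~\ref{thm:main} presupposes that
$\varphi_\xi$ is differentiable in $\xi$. This needs a short argument,
because $|\cdot|^\alpha$ is not differentiable at $0$ when
$\alpha\le1$.

\begin{lemma}\label{lem:N}
  The function $N(\alpha,H)=\|h_1\|_\alpha$ is positive and
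  continuously differentiable on $(0,2)\times(0,1)$.
\end{lemma}

\begin{proof}
  Write $h=h_1$. Positivity holds because $h(x)=x^\gamma$ on $(0,1]$.
  We use $(\alpha,\gamma)$ as coordinates. The open sets
  $\{\alpha>1\}$ and $\{\gamma<0\}$ cover the parameter space, so it
  suffices to work on a compact ball $Q$ inside one of them. For
  $x\in(j,j+1]$ with $0\le j\le k$, put $y=x-j$ and
  $\omega(x)=1+y^\gamma$. For $x>k+1$ put $y=x$ and
  $\omega(x)=x^{\gamma-k}$. The definition of $h$ and
  \eqref{eq:h-int} give, uniformly on $Q$,
  \begin{equation*}
    |h|\le C\omega,\qquad|\partial_\gamma h|\le C\omega\,(1+|\log y|).
  \end{equation*}

  If $Q\subseteq\{\gamma<0\}$, then also $|h|\ge\omega/C$. Indeed, by
  \eqref{eq:h-int} the function $h$ has the strict sign $(-1)^k$ on
  $(k,\infty)$. It has the strict sign $(-1)^j$ on $(j,j+1]$ for
  $0\le j<k$. This follows by induction on $k$, since raising $k$ by
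  one replaces $h(x)$ by $h(x)-h(x-1)$. So $|h|/\omega$ is positive
  and jointly continuous in $x$ and the parameters on each of the
  $k+2$ intervals above. Uniformly on $Q$, it tends to $\binom kj$ as
  $x\downarrow j\le k$, to a positive limit as $x\downarrow k+1$, and
  to $|\gamma(\gamma-1)\cdots(\gamma-k+1)|>0$ as $x\to\infty$. The
  lower bound follows by compactness.

  In both cases $|h(x)|^\alpha$ is therefore continuously
  differentiable on $Q$ for every $x>0$. Its partial derivatives
  $|h|^\alpha\log|h|$ and
  $\alpha|h|^{\alpha-1}\sgn(h)\,\partial_\gamma h$ are bounded by
  $C\omega^\alpha(1+|\log y|)$. Since $\alpha\gamma>-1$ and
  $\alpha(\gamma-k)<-1$ on the compact set $Q$, these bounds have a
  common integrable majorant. We may thus differentiate
  $N^\alpha=\int|h(x)|^\alpha\Di x$ under the integral sign, and the
  derivatives are continuous.
\end{proof}

We factor the model through the scale $\tau$ of the increments:
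\begin{equation*}
  \varphi_\xi=\chi_{\vartheta(\xi)},\qquad
  \chi_{(\tau,\alpha)}(t)=\exp(-(\tau t)^\alpha),\qquad
  \vartheta(\xi)=(\sigma N(\alpha,H),\alpha).
\end{equation*}
All partial derivatives of $\chi_\vartheta(t)$ in $\vartheta$ are
$O((1+t^2)^{-1})$ on $t>0$, locally uniformly in $\vartheta$. By
Lemma~\ref{lem:N}, the map $\xi\mapsto\varphi_\xi$ is thus
continuously differentiable in the supremum norm. Hence
$\nabla_\theta F(\varphi,\xi)=2\langle\varphi_\xi-\varphi,\nabla_\theta\varphi_\xi\rangle$.
For $\varphi=\varphi_{\xi_0}$ the first factor vanishes at $\xi_0$ and
the second is continuous. This gradient is therefore differentiable at
$\xi_0$, with
\begin{equation}\label{eq:Ab}
  A=2\langle v,v^\top\rangle,\qquad b=2\langle\partial_H\varphi_{\xi_0},v\rangle .
\end{equation}
Put $z(t)=(\tau_0t)^{\alpha_0}\varphi_{\xi_0}(t)$, where
$\tau_0=\sigma_0N(\alpha_0,H_0)$. For some constants $a_1$ and $a_2$,
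\begin{equation}\label{eq:derivs}
  \partial_\sigma\varphi_{\xi_0}=-\frac{\alpha_0}{\sigma_0}z,\qquad
  \partial_\alpha\varphi_{\xi_0}=-(a_1+\log t)z,\qquad
  \partial_H\varphi_{\xi_0}=a_2z .
\end{equation}
The two components of $v$ are linearly independent, so $A$ is
invertible.

\subsection{Proof of Theorem~\ref{thm:main}(i)}

The sequence $(Y_i^r)_{i\in\bbZ}$ is ergodic, being a shift-equivariant
function of the i.i.d.\ increments processes of $L$ on unit intervals.
By Birkhoff's theorem, $H_n\to H_0$ almost surely, and
$\varphi_n(t)\to\varphi_{\xi_0}(t)$ almost surely for each $t$.
Fubini's theorem and bounded convergence give
$\|\varphi_n-\varphi_{\xi_0}\|_w\to0$ almost surely. Fix an outcome
for which both $H_n$ and this norm converge. For large $n$ consider
\begin{equation*}
  \Theta_n=\{\theta\in\Theta_0:F(\varphi_n,(\theta,H_n))\le F(\varphi_n,(\theta_0,H_n))\},
\end{equation*}
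and take any sequence $(\sigma_n',\alpha_n')\in\Theta_n$. Put
$\tau_n'=\sigma_n'N(\alpha_n',H_n)$. Since
$F(\varphi_n,(\theta_0,H_n))\to0$, we have
$\|\chi_{(\tau_n',\alpha_n')}-\varphi_{\xi_0}\|_w\to0$. Every
subsequence then has a further subsequence that converges almost
everywhere, and in particular at two distinct points $t>0$. As
\begin{equation*}
  \log\bigl(-\log\chi_{(\tau,\alpha)}(t)\bigr)=\alpha\log\tau+\alpha\log t,
\end{equation*}
this forces $\alpha_n'\to\alpha_0$ and $\tau_n'\to\tau_0$. The
continuity of $N$ gives $\sigma_n'\to\sigma_0$.

Thus the sets $\Theta_n$ shrink to $\theta_0$. For large $n$ they lie
in a compact ball contained in $\Theta_0$, so the contrast attains its
minimum over $\Theta_0$. Every minimiser belongs to $\Theta_n$, and
hence $\xi_n\to\xi_0$. \qed

\subsection{Proof of Theorem~\ref{thm:main}(ii) and (iii)}\label{sec:linear}

\paragraph{Linearisation.}
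We keep the outcome fixed and let $n$ be large. The residual
$e_n=\varphi_n-\varphi_{\xi_n}$ satisfies $\|e_n\|_w\to0$. Since
$\Theta_0$ is open, it also satisfies
$\langle e_n,\nabla_\theta\varphi_{\xi_n}\rangle=0$. By the chain rule
$\nabla_\theta\varphi_\xi=P(\xi)\nabla\chi_{\vartheta(\xi)}$, where
the matrix $P(\xi)$ is triangular with diagonal $(N(\alpha,H),1)$ and
so is invertible. Hence $e_n$ is orthogonal to both components of
$v_n\coloneqq P(\xi_0)\nabla\chi_{\vartheta(\xi_n)}$. The maps
$\vartheta\mapsto\nabla\chi_\vartheta$ and $\xi\mapsto\vartheta(\xi)$
are locally Lipschitz, so $\|v-v_n\|_w\le C|\xi_n-\xi_0|$. It follows
that
\begin{equation*}
  \langle e_n,v\rangle=\langle e_n,v-v_n\rangle=o(|\xi_n-\xi_0|).
\end{equation*}
We insert
$\varphi_n-\varphi_{\xi_0}=e_n+(\varphi_{\xi_n}-\varphi_{\xi_0})$,
expand the last difference to first order and use \eqref{eq:Ab}:
\begin{equation*}
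  2\langle\varphi_n-\varphi_{\xi_0},v\rangle
  =A(\theta_n-\theta_0)+b(H_n-H_0)+o(|\xi_n-\xi_0|).
\end{equation*}
In other words, $\xi_n-\xi_0=\Lambda_n+o(|\xi_n-\xi_0|)$, where
\begin{equation*}
  \Lambda_n=\Bigl(A^{-1}\bigl(2\langle\varphi_n-\varphi_{\xi_0},v\rangle-b(H_n-H_0)\bigr),\;H_n-H_0\Bigr).
\end{equation*}
Then $|\xi_n-\xi_0|\le2|\Lambda_n|$ for large $n$, and therefore
\begin{equation}\label{eq:linear}
  \xi_n-\xi_0=\Lambda_n+o(|\Lambda_n|)\qquad\text{almost surely.}
\end{equation}

\paragraph{Passage to the limit.}
Define the $\bbR^2$-valued function
\begin{equation*}
  f_*(x)=\int_0^\infty\cos(tx)\,v(t)w(t)\Di t .
\end{equation*}
Since $(1+t^2)v(t)$ is bounded, $f_*$ is even and bounded and has a
bounded second derivative. Its components are thus regular. Moreover,
\begin{equation*}
  n\langle\varphi_n-\varphi_{\xi_0},v\rangle=Z_n(f_*,1)-\sum_{i=1}^{k-1}f_*(Y_i^1),\qquad
  n(\psi_n(r)-\mu_r)=Z_n(f_p,r)-\sum_{i=1}^{rk-1}f_p(Y_i^r),
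\end{equation*}
and the subtracted sums do not depend on $n$. We apply
Theorem~\ref{thm:sums} to the two components of $f_*$ and to $(f_p,1)$
and $(f_p,2)$. With the delta method for $H_n$ and \eqref{eq:M} we
obtain
\begin{align*}
  \sqrt n\,\bigl(\langle\varphi_n-\varphi_{\xi_0},v\rangle,\,H_n-H_0\bigr)
  &\distTo\bigl(G(f_*,1),\,M_1\bigr)&&\text{if }\beta>2,\\
  n^{1-1/\beta}\bigl(\langle\varphi_n-\varphi_{\xi_0},v\rangle,\,H_n-H_0\bigr)
  &\distTo\bigl(\kappa(f_*,1)S,\,M_2\bigr)&&\text{if }\beta<2 .
\end{align*}

It remains to identify the first components. By
Theorem~\ref{thm:sums}(i), the map $f\mapsto G(f,1)$ is a bounded
linear operator on the $\cL^2$-space of the law of $Y_0^1$. It
therefore commutes with the Bochner integral that defines $f_*$, and
$G(f_*,1)=\langle W,v\rangle$ almost surely. Likewise
$\kappa(f_*,1)=\langle\kappa_2,v\rangle$ by Fubini's theorem, which
applies because $\Phi_{\cos(t\,\cdot),1}\le0$ and $\kappa_2$ is
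bounded. Hence $\sqrt n\,\Lambda_n$ and $n^{1-1/\beta}\Lambda_n$ have
the limits stated in (ii) and (iii), respectively. By
\eqref{eq:linear} and Slutsky's lemma, the same holds with
$\xi_n-\xi_0$ in place of $\Lambda_n$. \qed

\medskip

Finally we justify the first correction made in
Section~\ref{sec:results}. By \eqref{eq:Ab}, the vector
$2A^{-1}\langle u,v\rangle$ lists the coefficients of the orthogonal
projection of $u$ onto the span of the components of $v$. By
\eqref{eq:derivs}, the $\alpha$-coordinate of $A^{-1}b$ is therefore
zero. Let $c\ne0$. By \eqref{eq:kappa2}, $\kappa_2$ is a negative
multiple of $t^{q-\alpha_0}z(t)$. So the $\alpha$-coordinate of the
limit in (iii) is $aS$, where $a$ is a positive multiple of the
covariance of $t^{q-\alpha_0}$ and $\log t$ under the probability
measure proportional to $z(t)^2w(t)\Di t$. The first function is
strictly decreasing and the second strictly increasing, so $a<0$. The
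formula printed in \cite{LP} would give $-aS$, which has a different
law because $S$ is totally skewed.

\end{document}
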